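# Left–right singular vector overlaps and sine-kernel universality for the polar factor of a large data matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sqrt N\,\Sigma^{1/2}X$ be an $N\times N$ data matrix, where $X$ has independent real entries and $\Sigma$ is a well-conditioned population covariance. Let $\mathbf u_i$ and $\mathbf v_j$ be its left and right singular vectors. For a deterministic orthogonal $D$, the overlaps $\langle \mathbf u_i,D\mathbf v_j\rangle$ form an orthogonal matrix, which has the same spectrum as the polar factor of $D^\top Y$. We prove that its local eigenvalue statistics are those of a Haar orthogonal matrix: the sine process at every fixed point of the circle other than $\pm1$, and the even or odd sine process at $\pm1$. The entries need only have bounded moments, so random signs are included. We also obtain a local law and eigenvector delocalization. The main tool converts an additive Gaussian component of $X$ into an independent Brownian rotation.

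## 1 Introduction

The singular value decomposition of a data matrix produces two orthonormal frames, one for the variables and one for the observations. Covariance estimation and principal component analysis depend on how these frames lie relative to fixed directions. Much less is known about how they lie relative to each other.

Let $Y=\sqrt N\,\Sigma^{1/2}X$ have size $M\times N$, with singular vectors $U=[\mathbf u_i]$ and $V=[\mathbf v_j]$. In their study of nonlinear shrinkage, Lin and Pan [16] bounded the mixed overlaps $\langle\mathbf u_i,D\mathbf v_j\rangle$, for bounded deterministic $D$, by $N^{-1/2+\varepsilon}$ in the bulk and by $N^{-1/6+\varepsilon}$ up to the edges. They pointed out that the deformation $\Sigma^{1/2}$, unlike an additive one, leaves the two frames weakly correlated.

These bounds concern one overlap at a time. When $M=N$ and $D$ is orthogonal, the overlaps together form an orthogonal matrix
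$$\mathcal O:=[\langle\mathbf u_i,D\mathbf v_j\rangle]_{i,j}=U^\top DV .$$
Its entries depend on arbitrary sign choices, but its eigenvalues do not. They give the angles of the rotation carrying one frame to the other. This article asks how these angles are distributed.

For Gaussian data they are the eigenangles of a Haar orthogonal matrix. For other data there is no invariance, and entrywise bounds cannot settle the question: a normalized symmetric Hadamard matrix has entries $\pm N^{-1/2}$ and only two distinct eigenvalues. We show that the Haar statistics nevertheless hold on the scale of individual eigenvalues.

The closest earlier results are entrywise or global. Cipolloni, Erdős, Henheik and Schröder [9] estimated overlaps of singular vectors of additively deformed square matrices. Nykyforchyn [19] proved a complex version of the bulk bounds of [16] with optimal Hilbert–Schmidt dependence on $D$. Left–right overlaps also enter the spherical integrals of Bousseyroux and Potters [6]. On the global scale, uniformity of the angles corresponds to Voiculescu's theorem that the polar part of a circular element is a Haar unitary [22]. Local laws are available for a class of polynomials in Wigner matrices [10], but the polar factor is not even continuous in $X$. We know of no earlier local result on its spectrum for general independent entries.

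As in Johansson [12], Tao and Vu [21], and Erdős, Yau and Yin [11], we first treat matrices with a Gaussian component and then remove it by moment matching. The obstacle is that, under additive noise, the eigenvalues of the polar factor satisfy no closed equation. Lemma 4.1 resolves this. A matrix with a Gaussian component can be written as $X'B$, where $B$ is an *independent* Brownian motion on $SO(N)$, and this factor passes through the polar decomposition. We have not seen this lemma elsewhere. Che and Landon [8] go in the opposite direction, using a diffusion on the group to imitate additive noise.

The remaining tools are adapted from earlier work. The characteristic flow is modelled on [1, 5], the comparison of Schatten norms on [7], and the kernel formula on [12, 14].

Section 2 states the main results. Section 3 reduces them to matrices with a Gaussian component, which are treated in Section 4. Section 5 proves the technical lemmas.

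**Notations.** An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-L})$ for every fixed $L$. We write $\mathcal Y\prec\mathcal Z$, or $\mathcal Y=O_\prec(\mathcal Z)$, if $|\mathcal Y|\le N^\varepsilon\mathcal Z$ w.h.p. for every fixed $\varepsilon>0$, uniformly in deterministic parameters. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_p$ denote the operator (or Euclidean), Frobenius and Schatten norms. We abbreviate $\partial_{i\mu}=\partial/\partial x_{i\mu}$.

## 2 Spectrum of the overlap matrix

**Assumption 1 (Data generating process).** $Y=\sqrt N\,\Sigma^{1/2}X$, where $X=[x_{i\mu}]$ is $N\times N$ with independent real entries. They satisfy $\mathbb Ex_{i\mu}=0$, $\mathbb Ex_{i\mu}^2=1/N$ and $\mathbb E|x_{i\mu}|^p\le C_pN^{-p/2}$ for all $p$.

**Assumption 2 (Deterministic matrices).** $D$ is orthogonal, and $\tau\le\Sigma\le\tau^{-1}$ for a constant $\tau>0$.

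If $Y$ is invertible, then
$$Q:=D^\top UV^\top=V\mathcal O^\top V^\top$$
is the polar factor of $D^\top Y$, and it has the same spectrum as $\mathcal O$. The event that $Y$ is singular has probability $o(1)$, and on it we fix any singular value decomposition.

For $\theta\in\mathbb R$, define the rescaled point process
$$\Xi_\theta:=\sum_{\vartheta\in\mathbb R:\ e^{\mathrm i\vartheta}\in\operatorname{spec}\mathcal O}\delta_{N(\vartheta-\theta)/2\pi},$$
with multiplicities. Put $\varsigma:=(-1)^N\det\mathcal O$. If $\varsigma=-1$, then $1$ is necessarily an eigenvalue.

Let $\mathsf S(x)=\sin(\pi x)/(\pi x)$, and let $\Xi^{\sin}$ be the determinantal process on $\mathbb R$ with kernel $\mathsf S(x-y)$. Let $\Xi^\pm$ consist of the determinantal process on $(0,\infty)$ with kernel
$$\mathsf K^\pm(x,y)=\mathsf S(x-y)\pm\mathsf S(x+y),$$
its mirror image, and, for $\Xi^-$, a point at $0$. These are the scaling limits of Haar orthogonal matrices [15, 18].

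**Theorem 2.1 (Universality).** *Suppose Assumptions 1 and 2 hold, and let $\phi\in C_c(\mathbb R)$ be real.*

*(i) If $\theta\equiv\theta^{(N)}$ is deterministic and $N\operatorname{dist}(\theta,\pi\mathbb Z)\to\infty$, then $\mathbb Ee^{\mathrm i\Xi_\theta(\phi)}\to\mathbb Ee^{\mathrm i\Xi^{\sin}(\phi)}$. Thus $\Xi_\theta$ converges in distribution to the sine process.*

*(ii) For either sign,*
$$\mathbb E\big[e^{\mathrm i\Xi_0(\phi)}\mathbb 1(\varsigma=\pm1)\big]-\mathbb P(\varsigma=\pm1)\,\mathbb Ee^{\mathrm i\Xi^\pm(\phi)}\to0 .$$

The angle $\pi$ reduces to (ii) on replacing $D$ by $-D$. For the next result, set
$$R(z):=(1-zQ)^{-1},\qquad g(z)\equiv g_Q(z):=N^{-1}\operatorname{tr}(R(z)-1),\qquad|z|<1 .$$
The Poisson integral of the empirical spectral measure is $1+2\Re g$, so the uniform law corresponds to $g=0$.

**Theorem 2.2 (Local law and delocalization).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $c>0$ such that the following hold with probability $1-o(1)$. First, $|g(z)|\le N^{-c}$ for all $|z|\le1-N^{-1+\varepsilon}$. Second, every coordinate of every unit eigenvector of $Q$ has modulus at most $N^{-1/2+\varepsilon}$.*

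For identically distributed entries, exchanging two rows of $X$ shows that $\mathbb P(\varsigma=\pm1)\to1/2$. Since $U-DV=U(1-\mathcal O)$, Theorem 2.1(ii) has the following consequence.

**Corollary 2.3 (Closest approach of the frames).** *If in addition the entries of $X$ are identically distributed, then for every $r>0$,*
$$\mathbb P\big(s_{\min}(U-DV)>2\pi r/N\big)\to\tfrac12\det(1-\mathsf K^+)_{L^2(0,r)} .$$

**Remark 2.4 (Symmetry class).** Although $X$ is real, the bulk limit is the $\beta=2$ sine process. None of the limiting processes depends on $\Sigma$, on $D$ or on the entry laws.

**Remark 2.5 (Scope).** The square case has a hard edge, which the regularity assumptions of [16] exclude. We use neither those assumptions nor the local laws proved there. We do not treat $M\ne N$, where the overlap matrix is no longer orthogonal, and we do not seek optimal rates.

## 3 Local laws for the polar factor

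From now on we replace $Y$ by $AX$, where $A=D^\top\Sigma^{1/2}/\|\Sigma\|^{1/2}$, and write $Y=USV^\top$. Then $Q=UV^\top$ and $\tau^2\le A^\top A\le1$. We denote by $\nu_{\mathbf x}$ the spectral measure of $Q$ at a vector $\mathbf x$.

### 3.1 Known estimates and test vectors

We use three known facts about matrices satisfying Assumption 1:
$$\|X\|\le3\quad\text{w.h.p.},\tag{3.1}$$
$$y[(XX^\top+y^2)^{-1}]_{ii}+y[(X^\top X+y^2)^{-1}]_{\mu\mu}\prec1\qquad(y\ge1/N),\tag{3.2}$$
$$\mathbb P(s_{\min}(X)\le N^{-1-\varepsilon})\to0\qquad\text{for every }\varepsilon>0.\tag{3.3}$$
For (3.1) see [3, Chapter 5], and for (3.3) see [20, Theorem 1.1]. The entrywise local law of [2] gives (3.2) for $y\ge N^{-1+\varepsilon}$. It extends to $y\geq 1/N$ because $y^2/(r^2+y^2)$ increases in $y$.

Operator monotonicity gives $A^\top(YY^\top+y^2)^{-1}A\le(XX^\top+y^2)^{-1}$ and $(Y^\top Y+y^2)^{-1}\le\tau^{-2}(X^\top X+y^2)^{-1}$. Hence
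$$\|\mathbb 1(S\le y)U^\top Ae_i\|^2+\|\mathbb 1(S\le y)V^\top e_\mu\|^2\prec y\qquad(y\ge1/N).\tag{3.4}$$

Let $H=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$ and $G(w)=(H-w)^{-1}$. For invertible $Y$, the upper right block of $G$ satisfies
$$Q=\frac2\pi\int_0^\infty G_{12}(\mathrm iy)\,\mathrm dy.\tag{3.5}$$
Put $\mathbf e_i=(Ae_i,0)$ and $\mathbf e_\mu=(0,e_\mu)$, and let $\alpha,\beta$ denote indices of either kind. Then $\partial_{i\mu}H=\Delta:=\mathbf e_i\mathbf e_\mu^\top+\mathbf e_\mu\mathbf e_i^\top$. Define $\xi_\alpha(y),\zeta_\alpha(y)\in\mathbb C^N$ by
$$G(\mathrm iy)\mathbf e_\alpha=\varpi(y)\begin{bmatrix}\xi_\alpha(y)\\\zeta_\alpha(y)\end{bmatrix},\qquad\varpi(y):=[(y+N^{-1})(1+y)]^{-1/2}.$$
Note that $\int_0^\infty\varpi^2\le C\log N$.

A *test vector* is one of
$$e_\mu,\qquad Uf(S)U^\top Ae_i,\qquad Uf(S)V^\top e_\mu,\tag{3.6}$$
where $\varpi(y)f(r)$ equals $y/(r^2+y^2)$ or $r/(r^2+y^2)$ for a deterministic $y\ge0$. Up to a factor $\mathrm i$, each $\xi_\alpha(y)$ and each $Q\zeta_\alpha(y)$ is a test vector.

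### 3.2 Local laws with a Gaussian component

Fix the scales
$$K:=\lfloor N^{1/10000}\rfloor,\qquad t:=K^{-1/6},\qquad t_*:=100t .$$
Let $X^{\rm G}$ have independent $\mathcal N(0,1/N)$ entries, and set
$$\tilde X:=\sqrt{1-t_*}\,X^\circ+\sqrt{t_*}\,X^{\rm G}.$$
Here $X^\circ$ is independent of $X^{\rm G}$ and has independent entries, chosen as follows. Let $m_3$ be the third moment of $\sqrt Nx_{i\mu}$. With probability $1-t_*$, the variable $\sqrt Nx^\circ_{i\mu}$ is a copy of $\sqrt Nx_{i\mu}$. Otherwise it is drawn from the two-point law with mean $0$, variance $1$ and third moment
$$m_3[(1-t_*)^{-3/2}-(1-t_*)]/t_*=O(1).$$
Then $X^\circ$ and $\tilde X$ satisfy Assumption 1. The entries of $\tilde X$ and $X$ have the same first three moments, and their fourth moments differ by $O(tN^{-2})$.

**Proposition 3.1.** *With $\tilde X$ in place of $X$, the following hold.*

*(a) For every test vector $\mathbf x$ and arc $I$ with $|I|\ge1/N$, we have $\nu_{\mathbf x}(I)\prec(1+\|\mathbf x\|^2)|I|$.*

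*(b) For fixed $\varepsilon>0$ and $\eta=1-|z|\ge N^{-1+\varepsilon}$, we have $|g(z)|\prec t+(N\eta)^{-1}$.*

*(c) The conclusions of Theorem 2.1 hold, and $\int(1+x^2)^{-1}\Xi_\theta(\mathrm dx)$ is tight.*

The proof is given in Section 4.

### 3.3 Proof of the main results

Fix $c>0$ and a sufficiently small $\varepsilon>0$, and put $\Gamma=N^{3\varepsilon}$. Consider the following functions of an invertible $X$:
$$x_{i\mu},\qquad\mathbf e_\alpha^\top G(\mathrm iy)\mathbf e_\beta,\qquad\zeta^\top R(z)\xi.\tag{3.7}$$
Here $y\ge0$ and $|z|\le1-c/N$. The vector $\xi$ is any $\xi_\alpha(y')$ or coordinate vector, and $\zeta$ is any $\zeta_\beta(y'')$ or coordinate vector. Let $\Lambda(X)$ be the supremum of the moduli of all these functions.

**Lemma 3.2 (Derivative bounds).** *If $\Lambda(X)\le3\Gamma$, then every function $F$ in (3.7) satisfies $|\partial_{i\mu}^kF(X)|\le C_k\Gamma^{2k+1}$.*

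*Proof.* Add a complex number $h$ with $|h|\le\Gamma^{-2}$ to $x_{i\mu}$. For all $y\ge0$ the resolvent expansion converges and gives
$$G^h=G-\sum_{\alpha,\beta\in\{i,\mu\}}k_{\alpha\beta}(y,h)\,G\mathbf e_\alpha\mathbf e_\beta^\top G,$$
where $k_{\alpha\beta}$ is analytic in $h$ and $|k_{\alpha\beta}|\le2|h|$. By (3.5), the polar factor has the analytic extension
$$Q^h=Q-\frac2\pi\sum_{\alpha,\beta}\int_0^\infty k_{\alpha\beta}(y,h)\,\xi_\alpha(y)\zeta_\beta(y)^\top\varpi(y)^2\,\mathrm dy .$$
The $n$-th term of the series $\zeta^\top R^h\xi=\sum_n\zeta^\top R\,[z(Q^h-Q)R]^n\xi$ is therefore at most $3\Gamma(C|h|\Gamma\log N)^n$. The perturbed vectors $\xi^h,\zeta^h$ are combinations of unperturbed ones, with coefficients of total size $1+O(|h|\Gamma)$. So $F$ is analytic and bounded by $4\Gamma$ for $|h|\le\Gamma^{-2}$, and Cauchy's estimate applies. ∎

*Proof of Theorems 2.1 and 2.2.*

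*Step 1: a smooth cutoff.* Let $\mathcal F$ be the subfamily of (3.7) in which $z$ and each of $y/(1+y)$, $y'/(1+y')$, $y''/(1+y'')$ range over grids of mesh $N^{-C}$ containing $0$. It includes the entries of $X$ and, through $G(0)$, those of $X^{-1}$. If all $F\in\mathcal F$ satisfy $|F|\le2\Gamma$, then $\|X\|,\|X^{-1}\|\le2N\Gamma$. For $C$ large, Lipschitz continuity in the grid parameters then gives $\Lambda\le3\Gamma$.

Choose a fixed integer $p\geq5$ with $|\mathcal F|\le N^{2p\varepsilon}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\Theta(X):=\chi\Big(\sum_{F\in\mathcal F}|F(X)/\Gamma|^{2p}\Big).$$
This vanishes near singular matrices, so it extends smoothly by zero. On its support, Hölder's inequality gives $\sum_F|F/\Gamma|^{2p-l}\le2N^{\varepsilon l}$ for $l\le5$. Lemma 3.2 then yields $|\partial_{i\mu}^k\Theta|\le C\Gamma^{3k}$ everywhere, for $k\le5$.

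*Step 2: $\Theta(\tilde X)=1$ with probability $1-o(1)$.* By (3.3) and (3.4), with probability $1-o(1)$ the left side of (3.4) is at most $N^\varepsilon y$ for all $y>0$ and vanishes for $y<N^{-1-\varepsilon/2}$. Summing over dyadic scales gives
$$|\mathbf e_\alpha^\top G(\mathrm iy)\mathbf e_\beta|\le CN^\varepsilon\log N,\qquad\|\mathbf x\|^2\le CN^{3\varepsilon/2}\quad\text{for all test vectors }\mathbf x.$$
Proposition 3.1(a) gives $\int|1-zw|^{-1}\nu_{\mathbf x}(\mathrm dw)\prec1+\|\mathbf x\|^2$. Since $Q$ is normal and $\nu_{Q\zeta}=\nu_\zeta$, the Cauchy–Schwarz inequality bounds $\zeta^\top R(z)\xi$ by such integrals. Thus $\max_{\mathcal F}|F(\tilde X)|\le N^{2\varepsilon}$ with probability $1-o(1)$, and then $\Theta(\tilde X)=1$.

*Step 3: comparison.* Let $m$ be fixed, let $|z_1|,\dots,|z_m|\le1-c/N$, and let $\psi$ be smooth and bounded with bounded derivatives. Put
$$\Psi=\Theta\cdot\mathbb 1(\varsigma=\pm1)\,\psi(g(z_1),\dots,g(z_m)).$$
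The indicator is locally constant on the support of $\Theta$, and $1+g(z)$ is an average of functions in (3.7). So the first five derivatives of $\Psi$ in any entry are bounded by $\Gamma^C$, for an absolute constant $C$. Replace the entries one at a time and apply Taylor's formula. The moment matching gives
$$|\mathbb E\Psi(X)-\mathbb E\Psi(\tilde X)|\le C'(t+N^{-1/2})\Gamma^C\to0\tag{3.8}$$
for small $\varepsilon$. Taking $\psi=1$ shows that $\mathbb E\Theta(X)\to1$. The factor $\Theta$ can therefore be removed from (3.8).

*Step 4: Theorem 2.2.* We now know that $\Lambda(X)\le3\Gamma$ with probability $1-o(1)$. Then every atom of $\nu_{e_\mu}$ has mass $O(\Gamma/N)$, which is delocalization.

The bound (3.8) also applies to $\Theta\cdot\chi(\sum_z|N^\varepsilon g(z)|^{2p})$, where $p$ is large and $z$ ranges over a grid of mesh $N^{-3}$ in $\{|z|\le1-N^{-1+3\varepsilon}\}$. For $\tilde X$, the new factor equals $1$ w.h.p. by Proposition 3.1(b). Hence for $X$ we have $|g|\le3N^{-\varepsilon}$ on this disc with probability $1-o(1)$. As $\varepsilon$ is arbitrarily small, Theorem 2.2 follows.

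*Step 5: Theorem 2.1.* For $u\in\mathbb R$, $v>0$ and $z=\exp(-\mathrm i\theta-2\pi(v+\mathrm iu)/N)$, periodizing the Poisson kernel gives
$$1+2\Re g(z)=\frac1\pi\int\frac{v}{(x-u)^2+v^2}\,\Xi_\theta(\mathrm dx).$$
So (3.8) compares $\Xi_\theta(\phi_0)$ in the two ensembles whenever $\phi_0$ is a finite combination of Poisson kernels. In particular, the tightness in Proposition 3.1(c) passes to $X$.

Given $\phi\in C_c(\mathbb R)$, convolve it with a narrow Poisson kernel and take a Riemann sum. This produces such a $\phi_0$ with $\sup_x(1+x^2)|\phi-\phi_0|$ as small as we wish. Theorem 2.1 now follows from Proposition 3.1(c). ∎

## 4 The rotation flow

Let $P$ be either $I$ or $I-e_\mu e_\mu^\top$ for one index $\mu$. Let $J$ range over the matrices $e_je_l^\top-e_le_j^\top$ with $j<l$ and $e_j,e_l$ in the range of $P$. For every matrix $M$,
$$\sum_JJMJ=PM^\top P-(\operatorname{tr}PM)P.\tag{4.1}$$
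Let $\Omega_s=N^{-1/2}\sum_Jb_J(s)J$, where the $b_J$ are independent standard Brownian motions. The Brownian motion on the rotation group of the range of $P$ is
$$\mathrm dB_s=B_s\,\mathrm d\Omega_s-\kappa B_sP\,\mathrm ds,\qquad B_0=I,\qquad\kappa=\frac{\operatorname{tr}P-1}{2N}.$$

### 4.1 Extracting a Brownian rotation

**Lemma 4.1 (Factorization).** *There is a coupling in which $\tilde X=X'B_t$ w.h.p., where $X'$ is independent of the process $B$.*

*Proof.* On functions of an $N\times N$ matrix, consider the generators
$$\mathcal L=\frac1{2N}\sum_{i,\mu}\partial_{i\mu}^2,\qquad\mathcal Cf(X)=\frac1{2N}\sum_J\frac{\mathrm d^2}{\mathrm du^2}f(Xe^{uJ})\Big|_{u=0}.$$
Both commute with right multiplication by the group. For $\mathcal C$, this holds because conjugation maps $\{J\}$ to another orthogonal basis of the Lie algebra with the same norms.

Let $0\le\chi_0\le1$ be smooth and right-invariant, equal to $1$ for $\|X\|\le4$ and to $0$ for $\|X\|\ge5$. For every real matrix $T$,
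$$\sum_J(\operatorname{tr}T^\top XJ)^2\le2\|X\|^2\|T\|_{\rm F}^2 .$$
Hence $\mathcal L':=\mathcal L-\chi_0\,\mathcal C/100$ is uniformly elliptic, with smooth bounded coefficients. Let $X'_s$ be its diffusion, started at $\sqrt{1-t_*}X^\circ$ and independent of $B$.

Since $\mathcal L'$ commutes with right multiplication, $X'_sB_{s/100}$ solves the martingale problem for $\mathcal L'+\mathcal C/100$. This operator equals $\mathcal L$ on $\{\|X\|<4\}$. Until it leaves that set, $X'_sB_{s/100}$ is therefore a matrix Brownian motion with entry variance $s/N$. By (3.1) and the Gaussian tail bound, such a motion w.h.p. does not leave before time $t_*$. Its law at that time is the law of $\tilde X$. Take $X'=X'_{t_*}$. ∎

### 4.2 Three estimates

The next three lemmas are proved in Section 5. The first supplies information on almost global scales.

**Lemma 4.2 (Global law).** *For $\tilde X$, the following hold w.h.p. We have $|(Q^k)_{\mu\mu}|\le K^{-2}$ for all $\mu$ and $1\le k\le K$. For each test vector $\mathbf x$, we have $\nu_{\mathbf x}(I)\le C(1+\|\mathbf x\|^2)|I|$ for all arcs with $|I|\ge K^{-1/2}$.*

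The second transports information along the flow. Let $W$ be a deterministic complex matrix with $\|W\|\le1-\eta$, and let $0<T\le1$. For $0\le s\le T$ and $\lambda\ge0$, put
$$R_s(\lambda)=\big(1-WB_se^{-(\lambda+\kappa(T-s))P}\big)^{-1},\qquad g_s(\lambda)=\frac1N\operatorname{tr}P(R_s(\lambda)-1).$$
Write $\mathfrak g_s=\sup_{\lambda\geq0}|g_s(\lambda)|$ and $h_s=\langle\mathbf x,R_s(0)\mathbf x\rangle$, where $\mathbf x\ne0$ is deterministic.

**Lemma 4.3 (Transport).** *Fix $\varepsilon>0$. The following implications hold w.h.p.*

*(a) If $\eta\ge N^{-1+\varepsilon}$ and $\mathfrak g_0\le N^{-\varepsilon}$, then $\sup_s\mathfrak g_s\le2\mathfrak g_0+O_\prec((N\eta)^{-1})$.*

*(b) If $\eta\ge N^{-1/4}$ and $\mathfrak g_T\le N^{-\varepsilon}$, then $\sup_s\mathfrak g_s\le2\mathfrak g_T+O_\prec(N^{-1/2})$.*

*In either case, $1/2\le|h_T/h_0|\le2$.*

The third identifies the local statistics. Let $Q_0$ be an orthogonal matrix with simple spectrum. Define $\omega(x)=\sin^{n_+}(x/2)\cos^{n_-}(x/2)$, where $n_\pm\in\{0,1\}$ is the multiplicity of $\pm1$ as an eigenvalue of $Q_0$.

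**Lemma 4.4 (Correlation kernel).** *Let $P=I$, $0<s\le1$ and $\sigma=s/N$. Suppose that $|g_{Q_0}(z)|\le(Ns)^{-1/2}$ for $|z|\le e^{-s/8}$. Then the eigenangles of $Q_0B_s$ in $(0,\pi)$ form a determinantal process. Uniformly for $|x-y|\le\sqrt\sigma$, its kernel satisfies*
$$\mathsf K(x,y)=\sum_{y'\in\pm y+2\pi\mathbb Z}\frac{\omega(y')}{\omega(y)}\,e^{-(x-y')^2/2\sigma}\,\frac{\sin(N(x-y')/2)}{\pi(x-y')}+O(\sigma^{-1/2}).\tag{4.2}$$

### 4.3 Proof of Proposition 3.1

*Parts (a) and (b).* Fix a test vector $\mathbf x$. Take $P=I-e_\mu e_\mu^\top$ if $\mathbf x$ is of the third type in (3.6), and $P=I$ otherwise. Lemma 4.1 gives $Q=Q'B_t$ w.h.p., where $Q'$ is the polar factor of $AX'$. The rotation leaves $YY^\top$ unchanged, and for the third type it also fixes $Qe_\mu$. So $\mathbf x$ is a function of $X'$, and we may apply Lemma 4.3 conditionally on $X'$.

Let $\eta_1=t^3=K^{-1/2}$. By Lemma 4.2, w.h.p. on $|z|\le1-\eta_1$,
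$$|g(z)|\le2/K,\qquad|\langle\mathbf x,R(z)\mathbf x\rangle|\le C(1+\|\mathbf x\|^2)\log N.\tag{4.3}$$
Now let $|z|=1-\eta$ with $N^{-1+\varepsilon}\le\eta\le\eta_1$, and put $z_1=(1-\eta_1)z/|z|$.

First take $W=z_1Q'$ and $T=t$. The matrices $R_t(\lambda)$ and $R(z_1e^{-\lambda})$ differ by a matrix of rank at most one, so (4.3) gives $\mathfrak g_t\le3/K$. Lemma 4.3(b) yields
$$\mathfrak g_0\le Ct,\qquad|h_0|\le C(1+\|\mathbf x\|^2)\log N.\tag{4.4}$$

Next we move the initial point from $z_1$ to $z$. We claim that
$$\|(1-wQ'e^{-\ell P})^{-1}\|\le C/t\qquad(|w|\le1,\ \ell\ge t/8).\tag{4.5}$$
This is clear for $P=I$. Otherwise $|Q'_{\mu\mu}|=|Q_{\mu\mu}|\le1/2$ by Lemma 4.2. Every unit vector $v$ then satisfies $\|Pv\|\ge1/10$ or $\|PQ'e^{-\ell P}v\|\ge1/2$. Thus $\|(Q'e^{-\ell P})^2\|\le1-ct$, which proves (4.5).

By (4.5), replacing $z_1$ by $z$ changes $R_0(\lambda)$ by $O(\eta_1/t^2)=O(t)$ in norm. So (4.4) also holds for $W=zQ'$. Lemma 4.3(a) now gives
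$$\mathfrak g_t\prec t+(N\eta)^{-1},\qquad|\langle\mathbf x,R(z)\mathbf x\rangle|\prec1+\|\mathbf x\|^2.$$
The first bound, with $P=I$, is (b). For (a), note that $\Re\langle\mathbf x,R(z)\mathbf x\rangle\ge c\,\nu_{\mathbf x}(I)/\eta$ for the arc $I$ of length $\eta$ centred at $\bar z/|z|$, and that $\varepsilon$ is arbitrary.

*Part (c).* Take $P=I$, $s=1/(Nt)$ and $Q_0=Q'B_{t-s}$, which almost surely has simple spectrum. By (4.5), the bound (4.4) persists when $T=t$ is replaced by $T=t-s$. Lemma 4.3(a) gives $|g_{Q_0}(z)|\prec t$ on $|z|=e^{-s/8}$. A grid argument and the maximum principle extend this to the whole disc. Since $(Ns)^{-1/2}=t^{1/2}$, the hypothesis of Lemma 4.4 holds w.h.p.

The increment $B_{t-s}^{-1}B_t$ is independent of $Q_0$, so (4.2) describes $Q$ conditionally on $Q_0$. Its error is $O(Nt^{1/2})=o(N)$, and $\sqrt\sigma\gg1/N$.

In case (i) of Theorem 2.1 we may assume $\theta\in(0,\pi)$ by symmetry. Only the term $y'=y$ survives rescaling, and the kernel converges to $\mathsf S(x-y)$. At $\theta=0$ the term $y'=-y$ also survives. Its sign is $\omega(-y)/\omega(y)=\varsigma$, because $\det Q=\det Q_0$.

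The convergence is locally uniform, so the Fredholm series for the characteristic functionals converge by Hadamard's inequality. Finally, (4.2) gives $\mathsf K(x,x)\le CN$ for all $x$, which proves tightness. ∎

## 5 Proof of the technical lemmas

### 5.1 Global law: proof of Lemma 4.2

We smooth the polar factor near the hard edge, compare the smoothed matrix with the Gaussian one, and then undo the smoothing.

Call $\mathcal M$ a *word* if it is a product of at most $K+2$ factors, each an $N\times N$ block of some $\phi(H)$. We allow it to be multiplied at either end by a deterministic vector of norm at most $1$. Each $\phi$ must be supported in $[-4,4]$, with $|\phi|\le1$ and $|\phi^{(k)}|\le C_kK^{50k}$.

**Lemma 5.1 (Comparison of norms).** *Let $b\ge K^{-300}$ be deterministic. If a word satisfies $\|\mathcal M\|\prec b$ for $X^{\rm G}$, then it does so for every $X$ satisfying Assumption 1.*

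*Proof.* Let $L=K^{151}$. By the Fourier representation of $\phi(H)$ and Duhamel's formula, $\partial_{i\mu}^k\mathcal M$ is an integral of products $M_0\Delta M_1\cdots\Delta M_k$ against a measure of mass $O(L^k)$. The $M_l$ are contractions. Neither they nor the measure depend on $(i,\mu)$.

Fix $p\ge10$, and put $\rho=\|\mathcal M\|_{2p}$ and $F=\rho^{2p}=\operatorname{tr}(\mathcal M\mathcal M^*)^p$. Then $\partial_{i\mu}^kF$ is an integral, of mass $O(L^k)$, of terms
$$\operatorname{tr}(\Delta T_1\cdots\Delta T_k).$$
Here $T_l$ is a product of contractions and $j_l$ undifferentiated factors $\mathcal M$ or $\mathcal M^*$, with $\sum_lj_l=2p-j$ for some $1\le j\le k$. Each such trace is a sum of products of $k$ entries $\mathbf e_\alpha^\top T_l\mathbf e_\beta$ with $\alpha,\beta\in\{i,\mu\}$. The $l$-th entry is at most $\rho^{j_l}$.

For $k\le4$, some $j_l$ is at least $2p/5$. Hölder's inequality gives $\|T_l\|_5\le\rho^{j_l}$, so $N^{-1/2}\|T_l\|_{\rm F}\le CN^{-1/5}\rho^{j_l}$. In root mean square over $(i,\mu)$, this entry therefore gains a factor $N^{-1/5}$.

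For $k=3$, parity forces some entry to have $\{\alpha,\beta\}=\{i,\mu\}$. Its root mean square is at most $N^{-1}\|T_l\|_{\rm F}$, which gains a further factor $N^{-1/2}$. If the two gains occur in different entries, combine them by Cauchy–Schwarz.

Set $d=LN^{-1/20}\le K^{-349}$. For $3\le k\le2p$ we obtain
$$N^{-k/2}\sum_{i,\mu}|\partial_{i\mu}^kF|\le Cd^k\sum_{j=1}^k\rho^{2p-j}\le C(F+d^{2p}),\tag{5.1}$$
where no gain is needed for $k\ge5$.

We use the cumulant expansion [17]. For a centred variable $x$ with cumulants $\kappa_k$,
$$\mathbb E[xf(x)]=\sum_{k=2}^{n}\frac{\kappa_k}{(k-1)!}\mathbb Ef^{(k-1)}(x)+O\big(\mathbb E|x|^{n+1}\|f^{(n)}\|_\infty\big).$$
Apply it with $n=2p$ along $\sqrt uX+\sqrt{1-u}X^{\rm G}$. The second-order terms cancel. The remainders sum to $O(d^{2p})$, because $|\partial_{i\mu}^{2p+1}F|\le CL^{2p+1}$ deterministically. Thus (5.1) gives $|\frac{\mathrm d}{\mathrm du}\mathbb EF|\le C(\mathbb EF+d^{2p})$.

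By Gronwall's inequality, $\mathbb EF(X)\le C(\mathbb EF(X^{\rm G})+d^{2p})\le CN^2b^{2p}$. Markov's inequality with $p$ large concludes the proof. ∎

**Lemma 5.2 (Haar products).** *Let $O$ be Haar distributed on $SO(N)$, and let the $W_l$ be deterministic contractions. Put $w=OW_1O\cdots W_{j-1}O$, where $1\le j\le K+2$. If $P_1,P_2$ are deterministic contractions of rank at most $r$, then*
$$\|P_1wP_2\|\prec K\sqrt{r/N}.$$
*For $j\ge2$, the same holds with $O^\top W_0w$ in place of $w$.*

*Proof.* An $\ell$-Lipschitz function on $SO(N)$ deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2/\ell^2}$ [18, Chapter 5]. Bilinear forms of either product are $(K+3)$-Lipschitz. By a net of size $e^{Cr}$, it suffices to show that the expected product has norm $O(K^2/N)$.

Differentiate $\mathbb E[wJ]$ along $O\mapsto Oe^{uJ}$, and sum over $J$ using (4.1). This gives
$$(N-1)\mathbb Ew=\sum\mathbb E\big[w'(w''^\top-\operatorname{tr}w'')\big],\tag{5.2}$$
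where the sum runs over the $j-1$ splittings $w=w'w''$ just after a non-final letter $O$.

Let $a_j$ be the supremum of $\|\operatorname{tr}W_0w\|_{L^2}$ over all such products with at most $j$ letters, and let $a_0=0$. Concentration bounds the standard deviation by $Cj$. Equation (5.2) bounds the mean by $j(N+a_{j-1}^2)/(N-1)$. Induction gives $a_j\le C'j$, and then (5.2) gives $\|\mathbb Ew\|\le CK^2/N$.

For $\hat w=O^\top W_0w$, the same identity has one extra term, $\operatorname{tr}\hat w-\hat w^\top$. By cyclicity, $\operatorname{tr}\hat w$ is the trace of a product with $j-1\ge1$ letters $O$. The same bound follows. ∎

*Proof of Lemma 4.2.* Work on the event $\|Y\|\le3$, and put $\delta_1=K^{-10}$ and $\delta_2=K^{-50}$.

Split the function $f$ in (3.6) using a smooth cutoff that equals $1$ on $[0,\delta_1/2]$ and $0$ beyond $\delta_1$. This gives $\mathbf x=\mathbf x'+\mathbf x''$, with both norms at most $\|\mathbf x\|$. The vector $\mathbf x'$ lies in the span of the left singular vectors with singular values at most $\delta_1$. For a small constant $c$, the vector $c\delta_1\mathbf x''$ is a word, because $|f^{(k)}|\le C_k\delta_1^{-k-1}$ on $[\delta_1/2,\infty)$. For $\mathbf x=e_\mu$, take $\mathbf x'=0$.

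For $\delta\in\{\delta_1,\delta_2\}$, choose smooth functions $\psi,\varphi$ with values in $[0,1]$ and $k$-th derivatives $O(\delta^{-k})$. Let $\psi$ be supported in $[\delta/2,4]$ and equal to $1$ on $[\delta,3]$. Let $\varphi$ be even, supported in $[-2\delta,2\delta]$, and equal to $1$ on $[-\delta,\delta]$. Define
$$Q_\delta=U\psi(S)V^\top,\qquad\Phi_U=U\varphi(S)U^\top,\qquad\Phi_V=V\varphi(S)V^\top.$$
These are blocks of odd or even functions of $H$. We claim that for $0\le j\le K$ and $1\le k\le K$,
$$\|\Phi_VQ_\delta^j\Phi_U\|+\delta_1\|\Phi_VQ_\delta^j\mathbf x''\|+\delta_1^2|\langle\mathbf x'',Q_\delta^k\mathbf x''\rangle|\prec K\delta^{1/2}.\tag{5.3}$$

By Lemma 5.1 it suffices to prove this for $X^{\rm G}$. In that case replace $Y$ by $YO$, which has the same law, and condition on $Y$. Then $Q_\delta$ becomes $Q_\delta O$, the matrix $\Phi_V$ becomes $O^\top\Phi_VO$, and $\Phi_U$ is unchanged. The vector $\mathbf x''$ is either unchanged or becomes $MOe_\mu$ with $\|M\|\le C/\delta_1$. By (3.4), both $\Phi_U$ and $\Phi_V$ have rank $O_\prec(N\delta)$. So (5.3) follows from Lemma 5.2.

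Since $Q-Q_\delta=(Q-Q_\delta)\Phi_V$, telescoping gives, for every vector $v$,
$$\|Q^kv-Q_\delta^kv\|\le\sum_{j<k}\|\Phi_VQ_\delta^jv\|.\tag{5.4}$$
Take $\delta=\delta_2$. As $\|\mathbf x''\|\le C/\delta_1$, the bounds (5.3) and (5.4) give $|\langle\mathbf x'',Q^k\mathbf x''\rangle|\prec K^{-3}$. For $\mathbf x=e_\mu$, this is the first assertion of the lemma.

Now take $\delta=\delta_1$. Then $\Phi_U\mathbf x'=\mathbf x'$ and $\Phi_VQ^\top\mathbf x'=Q^\top\mathbf x'$, so
$$|\langle\mathbf x',Q^k\mathbf x'\rangle|\le\|\mathbf x'\|\,\|\Phi_VQ^{k-1}\mathbf x'\|\prec K^{-3}\|\mathbf x\|^2 .$$
We have bounded the first $K$ Fourier coefficients of $\nu_{\mathbf x'}$ and $\nu_{\mathbf x''}$. Their Poisson integrals at radius $1-K^{-1/2}$ are therefore $O(1+\|\mathbf x\|^2)$. Since $\nu_{\mathbf x}\le2\nu_{\mathbf x'}+2\nu_{\mathbf x''}$, the second assertion follows. ∎

### 5.2 Transport: proof of Lemma 4.3

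Write $R=R_s(\lambda)=(1-Z)^{-1}$, $\mathring R=R-1$ and $\eta_s=\eta+T-s$. The exponential factor in $Z$ cancels the drift of $B$, so $\mathrm dZ=Z\,\mathrm d\Omega$. Also $\partial_\lambda R=-\mathring RPR$. Itô's formula and (4.1) give
$$\mathrm dR=g_s\,\partial_\lambda R\,\mathrm ds+\mathring R\,\mathrm d\Omega\,R+N^{-1}\mathring RP\mathring R^\top PR\,\mathrm ds.\tag{5.5}$$

For any vector $v$, we have $2\Re\langle v,Rv\rangle-\|v\|^2=\|Rv\|^2-\|ZRv\|^2$. The same identity holds for the adjoints. From the definition of $Z$ we deduce the Ward inequality
$$\eta_s\big(\|PRv\|^2+\|P\mathring R^*v\|^2\big)\le C\Re\langle v,Rv\rangle.\tag{5.6}$$
Put $M=PRP$ and $\mathring M=M-P$. Then (5.6) gives
$$\|M\|\le C/\eta_s,\qquad N^{-1}\|M\|_{\rm F}^2\le C(1+\mathfrak g_s)/\eta_s.\tag{5.7}$$

Taking the trace in (5.5), write $\mathrm dg_s=g_s\partial_\lambda g_s\,\mathrm ds+\mathrm d\mathcal E_s$ with $\mathcal E_0=0$. By (5.7), the drift and the quadratic variation rate of $\mathcal E$ are bounded respectively by
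$$\frac{C(1+\mathfrak g_s)}{N\eta_s^2}\qquad\text{and}\qquad\frac{C(1+\mathfrak g_s)}{N^2\eta_s^3}.$$
The exponential martingale inequality gives $\sup|\mathcal E|\prec(N\eta)^{-1}$ up to the first time at which $\mathfrak g_s\ge1$. Since $\mathfrak g_s\le C/\eta$ always, it also gives $\sup|\mathcal E|\prec(N\eta^2)^{-1}$ on all of $[0,T]$. Both bounds hold simultaneously in $\lambda$, because $\mathcal E$ is $N^C$-Lipschitz in $e^{-\lambda}$.

Suppose $\mathfrak g_s\le1$. From $\partial_\lambda M=-\mathring MM$ and (5.7) we get $|\partial_\lambda^2g_s|\le C\eta_s^{-2}$. Landau's inequality $\|f'\|_\infty^2\le C\|f\|_\infty\|f''\|_\infty$ on the half-line then gives
$$|\partial_\lambda g_s|\le C\mathfrak g_s^{1/2}/\eta_s .$$
On any time interval where $\mathfrak g_s\le(\log N)^{-3}$, it follows that $\int|\partial_\lambda g_s|\,\mathrm ds=o(1)$. Hence, for every $s_0$ in that interval,
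$$\sup_s\mathfrak g_s\le2\mathfrak g_{s_0}+4\sup|\mathcal E|,$$
with both suprema taken over the interval. A continuity argument forward from $0$, with the first bound on $\mathcal E$, proves (a). The same pathwise argument backward from $T$, with the second bound, proves (b).

Finally, $\Re h_s\ge\|\mathbf x\|^2/2$, so $\log h_s$ is well defined. By (5.5) and (5.6), its drift is $O(\mathfrak g_s/\eta_s+1/(N\eta_s^2))$ and its quadratic variation rate is $O(1/(N\eta_s^2))$. Therefore
$$|\log h_T-\log h_0|\prec\sup_s\mathfrak g_s+(N\eta)^{-1/2},$$
which proves the last assertion. ∎

### 5.3 Correlation kernel: proof of Lemma 4.4

Let $\theta_1,\dots,\theta_n$ be the eigenangles of $Q_0$ in $(0,\pi)$. Let $\gamma$ be the $\mathcal N(0,\sigma)$ density, extended to $\mathbb C$, and put
$$q(v,x)=\sum_{v'\in\pm v+2\pi\mathbb Z}\frac{\omega(v')}{\omega(v)}\gamma(v'-x).$$
This is the heat kernel on $[0,\pi]$, absorbing at endpoints where $\omega$ vanishes and reflecting at the others.

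*Determinantal structure.* By Weyl's integration formula [18, Chapter 3], the Haar eigenangle density on the component of $Q_0$ is proportional to $\mathsf V^2$, where
$$\mathsf V(x)=\prod_j\omega(x_j)\prod_{j<k}(\cos x_j-\cos x_k).$$
The generator of $Q_0B_s$ thus acts on class functions as $(2N)^{-1}\mathsf V^{-2}\sum_j\partial_j\mathsf V^2\partial_j$.

The space $\mathcal V=\{\omega(x)p(\cos x):\deg p<n\}$ is spanned by the first $n$ eigenfunctions of $q$, so $\mathsf V$ is an eigenfunction of $\sum_j\partial_j^2$. The eigenangle process is therefore the Doob $\mathsf V$-transform of independent motions killed at collision. By the Karlin–McGregor formula [13], its density at time $s$ is proportional to $\mathsf V(x)\det[q(\theta_j,x_k)]$.

This is a biorthogonal ensemble [4]. Its kernel is $\sum_jq(\theta_j,x)L_j(y)$, where $L_j\in\mathcal V$ and $\int_0^\pi q(\theta_k,y)L_j(y)\,\mathrm dy=\delta_{jk}$. Let $\ell_j\in\mathcal V$ satisfy $\ell_j(\theta_k)=\delta_{jk}$. Inverting the heat flow on $\mathcal V$ gives
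$$\mathsf K(x,y)=\int_{\mathbb R}\gamma(u)\sum_jq(\theta_j,x)\,\ell_j(y+\mathrm iu)\,\mathrm du.\tag{5.8}$$

*Contour formula.* For a constant $c_0$,
$$\Pi(w):=\omega(w)\prod_j(\cos w-\cos\theta_j)=c_0\,e^{-\mathrm iNw/2}\det(1-e^{\mathrm iw}Q_0).$$
Lagrange interpolation gives $\ell_j(v)=\Pi(v)\sin\theta_j/[\Pi'(\theta_j)(\cos\theta_j-\cos v)]$. Let $b=s/2=N\sigma/2$, and let $\mathscr C$ be the positively oriented boundary of the strip $|\Im w|<b$. Since $\sin w/\omega(w)$ is entire, the residue theorem yields
$$\sum_jq(\theta_j,x)\ell_j(v)=\mathbb 1(|\Im v|<b)\,q(v,x)+\frac1{2\pi\mathrm i}\int_{\mathscr C}\gamma(w-x)\frac{\Pi(v)}{\Pi(w)}\frac{\sin w\,\mathrm dw}{\cos w-\cos v}.\tag{5.9}$$
Inserted in (5.8), the first term gives exactly the sum in (4.2), because
$$\int_{-b}^b\gamma(u)\gamma(d\pm\mathrm iu)\,\mathrm du=e^{-d^2/2\sigma}\,\frac{\sin(Nd/2)}{\pi d}.$$

*The error term.* Write $w=x+a\pm\mathrm ib$ and $v=y+\mathrm iu$. On $\Im w\ge b/4$, the hypothesis gives
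$$\Big|\frac{\Pi'(w)}{\Pi(w)}+\frac{\mathrm iN}2\Big|=N|g_{Q_0}(e^{\mathrm iw})|\le\sigma^{-1/2}.$$
Also $|\Pi(\bar w)|=|\Pi(w)|$. For $|u|\ge b/4$ we therefore have
$$\Big|\frac{\Pi(v)}{\Pi(w)}\Big|\le\exp\Big(\frac{b(|u|-b)}\sigma+\frac{|x-y|+|a|+\big||u|-b\big|}{\sqrt\sigma}\Big).$$
For $|u|<b/4$, use $|\Pi(y+\mathrm iu)|\le|\Pi(y+\mathrm ib/4)|$. This holds because $\Pi$ is a constant times a product of factors $\sin((w-\vartheta)/2)$ with $\vartheta$ real. In both cases, completing the square and using $|x-y|\le\sqrt\sigma$ gives
$$\gamma(u)\,|\gamma(w-x)|\,\Big|\frac{\Pi(v)}{\Pi(w)}\Big|\le\frac C\sigma\exp\Big(-\frac{a^2+(|u|-b)^2}{8\sigma}\Big).\tag{5.10}$$
The remaining factor in (5.9) satisfies
$$\Big|\frac{\sin w}{\cos w-\cos v}\Big|=\frac12\Big|\cot\frac{w-v}2+\cot\frac{w+v}2\Big|\le C+\sum_\pm\frac C{\operatorname{dist}(w\pm v,2\pi\mathbb Z)}.$$
These singularities are integrable in the $(a,u)$-plane, and their integral against (5.10) is $O(\sigma^{-1/2})$. This proves (4.2). ∎
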